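\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pval}{\mathrm{pval}}

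\title{Randomization Tests for Detecting Interactions\\ among Arbitrarily Many A/B Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online platforms run many A/B experiments on the same users and need to know whether the treatments interact. The hypothesis of no interaction leaves each unit with its own unknown main effects, so no missing outcome can be imputed. In this paper, we construct tests, assisted by machine learning, for the absence of interactions above any order $r$. They are valid in finite samples for arbitrary, unbounded potential outcomes, and their guarantees depend neither on the number of experiments nor on the allocation. For every class of bounded-order alternatives with bounded outcomes, the problem has the same minimax detection rate as Fisher's global null. Under Gaussian noise, a valid test can match an oracle that knows all the main effects. For general noise on a fixed design, we determine the exact local power envelope: an interaction of order $s$ carries the Fisher information contained in polynomials of degree less than $s/r$. For pairwise interactions spread evenly over $K$ experiments, this information rises to the full Fisher information once $K$ is much larger than the sample size.
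\end{abstract}

\section{Introduction}

A large online business rarely runs one experiment at a time. Each user is enrolled in many A/B experiments, which are randomized independently and analyzed as if their effects added up. Checking this premise means testing for interactions.

\citet{glt} detect complex treatment effects by comparing the cross-validation errors of two machine learning (ML) models and calibrating the difference by randomization. Their motivating example asks whether a new feature of a ride-hailing service interacts with its matching algorithm, and whether a third component changes that interaction. Their procedures, however, test for any effect, for a nonconstant effect and for spillovers, and they leave factorial experiments open. The obstacle is that the absence of interaction imputes nothing. With $K$ binary treatments it leaves $K+1$ free parameters per unit, against one observed outcome.

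In this paper, we show that randomization alone suffices to test this hypothesis, however large $K$ is, and we find out how much power is available. There are three main results.
\begin{enumerate}
\item \emph{Interactions are as easy to detect as effects.} A randomized transformation of the data turns any test of the global null, including that of \citet{glt}, into a valid test for interactions above order $r$. For every class of bounded-order alternatives with bounded outcomes, the two problems have the same minimax power, up to a constant factor in effect size. The constant does not depend on $K$, the design, the class or the sample size (Theorems~\ref{thm:reduce} and~\ref{thm:equiv}).
\item \emph{The constant can be removed.} A second valid test comes arbitrarily close to the power of the corresponding asymptotic $z$-test, again for any $K$. Under Gaussian noise this reaches the power of an oracle that knows all main effects (Theorems~\ref{thm:valid} and~\ref{thm:efficient}).
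\item \emph{The best possible power has an explicit form.} We find the local power envelope of all valid tests, for every additive hypothesis on a finite design and every positive noise density with finite Fisher information (Theorem~\ref{thm:envelope}). For example, when testing additivity with common noise, nothing improves on a contrast of means for a two-way interaction, even if the noise density is known. For a three-way interaction, squared outcomes can help, and no other transformation adds anything. These restrictions can disappear when $K$ is much larger than the sample size (Theorem~\ref{thm:transition}).
\end{enumerate}

\subsection{Related Work}

The difficulty of testing interactions by randomization has long been recognized \citep{edgington,anderson}. Finite-sample methods specify all unit-level effects \citep{dasgupta}, or assume constant main effects and exchangeable errors \citep{pesarin}. Studentized randomization tests \citep{wuding} and debiased ML methods \citep{nakamura} allow heterogeneous effects, with asymptotic guarantees. Conditional randomization tests \citep{athey,basse} cover hypotheses under which certain outcomes coincide. For hypotheses on averages, efficient finite-sample inference is possible with a known bound on the outcomes \citep{romano}, and nontrivial inference is impossible without some restriction \citep{bahadur}.

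Closest to our hypothesis is the work of \citet{gaoge}, who detect unit-level interactions in a $2\times2$ experiment by multi-marginal optimal transport and prove estimation rates for bounded outcomes. In that design, the null says that four distributions can be coupled to have a constant sum. This is joint mixability, and the factor $J-1$ in Lemma~\ref{lem:D} is the one in the mean inequality of that literature; see \citet{puccetti}. \citet{koch} derive sharp testable implications of restrictions on the support of potential outcomes. \citet{gaoharshaw} prove impossibility results for specification tests of interference models. We know of no earlier finite-sample test for interactions that has nontrivial power uniformly in $K$ under unrestricted main effects, and of no earlier power envelope for hypotheses on the order of interaction.

Several of our tools are borrowed. Alternating sums over random cubes are used in low-degree and direct-sum testing \citep{alon,dinur} and in sensitivity analysis \citep{liuowen}. \citet{schlag} obtains exact tests for bounded means by random rounding. Betting along a solution of the heat equation follows \citet{shafer}, and the randomized Markov inequality is from \citet{ramdas}. The polynomial form of moments in random coefficient models was used by \citet{beran}, and polynomial Fisher information is due to \citet{kagan}.

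\section{Setup and Main Method}

There are $n$ units. Unit $i$ has covariates $X_i$ and a response surface $Y_i(\cdot):\cZ\to\R$, which lists its potential outcomes. The treatments $Z_1,\dots,Z_n$ are i.i.d.\ from a known design $\pi$ on $\cZ$, independently of covariates and surfaces. We observe $X_i$, $Z_i$ and $Y_i=Y_i(Z_i)$. All functions are taken to be measurable.

Given known maps $e_1,\dots,e_L$ on $\cZ$, let $\cL$ be the space of functions $z\mapsto\sum_l g_l(e_l(z))$ with arbitrary real $g_l$. We study the \emph{additive hypothesis}
\[
H_0(\cL):\quad Y_i(\cdot)\in\cL\ \text{ for every unit } i .
\]
Fix $\alpha\in(0,1)$. A test is \emph{valid} if it rejects with probability at most $\alpha$ for all fixed covariates and all fixed surfaces in $\cL$. It is \emph{exact} if this probability always equals $\alpha$. By conditioning, a valid test remains valid when the units are random.

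A single constant map gives Fisher's global null. A single nonconstant map gives a hypothesis of the kind handled by conditional randomization tests. Our main case is a \emph{product design}, in which $z=(z_1,\dots,z_K)$ and $\pi=\pi_1\otimes\dots\otimes\pi_K$. The factors may be unbalanced, multi-armed or continuous. For $r\ge1$, let $\cL_r$ consist of the sums of functions of at most $r$ coordinates. Then $H_0(\cL_1)$ says that the experiments do not interact, and $H_0(\cL_2)$ says that no pairwise interaction is changed by a third treatment. When all three components are randomized, these are the two questions in the ride-hailing example.

When $\cZ$ is finite, we assume $\pi_{\min}=\min_z\pi(z)>0$ and use the inner product of $L^2(\pi)$. Let $\cL^k$ be the span of products of $k$ members of $\cL$, with $\cL^0$ the constants. Two treatments lie in the same \emph{cell} if every member of $\cL$ agrees on them. The spaces $\cL^k$ increase to the algebra $\cA$ of all functions that are constant on cells.

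\begin{proposition}\label{prop:exact}
Let $\cZ$ be finite. Every exact test of $H_0(\cL)$ is an exact test of $H_0(\cA)$. In particular, an exact test of $H_0(\cL_r)$ has power $\alpha$ against every alternative.
\end{proposition}

The proof is in Appendix~\ref{app:A}. We must therefore settle for validity, and even this can be out of reach on a large design. Consider the hypothesis that one factorial contrast vanishes for every unit of a uniform $2^K$ experiment. Any surface can be made to satisfy it by changing one of its $2^K$ values, so no valid test has power above $\alpha+n2^{-K}$. The next lemma explains why $H_0(\cL_r)$ behaves differently.

\subsection{Random Differences}

Consider a product design and put $J=2^{r+1}$. A \emph{move} from $z$ is made as follows. Independently, draw $Z'\sim\pi$, give each coordinate a uniform label in $\{1,\dots,r+1\}$, and draw a uniform subset $A$ of $\{1,\dots,r+1\}$. Let $z^A$ agree with $Z'$ on the coordinates whose label is in $A$, and with $z$ on the others. The move returns $z^A$ and the sign $\sigma=(-1)^{|A|}$. Define
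\[
\D f(z)=J\,\E\big[\sigma f(z^A)\big].
\]
For $f\in L^2(\pi)$, write $f=\sum_{S\subseteq\{1,\dots,K\}}f_S$ for its orthogonal ANOVA decomposition \citep{efron}. Here $f_S$ depends only on $z_S$ and has mean zero in each of those coordinates. We call $\sum_{|S|>r}f_S$ the \emph{interaction part} of $f$. For functions of $(x,z)$, these operations act on $z$.

\begin{lemma}\label{lem:D}
Let $Z\sim\pi$ and $\kappa=(r+1)!/(r+1)^{r+1}$.
\begin{enumerate}[(a)]
\item $\D f=\sum_S\kappa_{|S|}f_S$, where $\kappa_s$ depends only on $(r,s)$, equals $0$ for $s\le r$, and lies in $[\kappa,1]$ for $s>r$. In particular, $\D$ is self-adjoint.
\item $(Z,Z^A,\sigma)$ and $(Z^A,Z,\sigma)$ have the same distribution.
\item Let $p\in\cL_r$, $t>0$, $g=p\Ind\{|p|\le t\}$ and $\delta(z)=\P(|p(z^A)|>t)$. Then
\begin{equation}\label{eq:trim}
|\D g(z)|\le J(J-1)\,t\,\delta(z)\quad\text{for every } z .
\end{equation}
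If $p$ is square integrable, its interaction part is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Averaging $f_S(z^A)$ over $Z'$ gives $f_S(z)$ if no coordinate of $S$ has its label in $A$, and zero otherwise. The alternating sum over $A$ is therefore $f_S(z)$ if $S$ carries all $r+1$ labels, and zero otherwise. So $\kappa_s$ is the probability that $s$ labels take all $r+1$ values.

(b) Given the labels and $A$, exchange $Z$ and $Z'$ on the coordinates with labels in $A$. This preserves their joint law and exchanges $Z$ with $Z^A$.

(c) Fix $Z'$ and the labels. For each summand of $p$, some label is carried by none of its coordinates. Adding or removing that label from $A$ pairs off the terms, so $\sum_A(-1)^{|A|}p(z^A)=0$. Together with (a), this gives the last claim. If $|p(z^A)|\le t$ for all $A$, the alternating sum for $g$ also vanishes. Otherwise it has at most $J-1$ nonzero terms, each of size at most $t$. In both cases its size is at most $(J-1)t\,\#\{A:|p(z^A)|>t\}$. Take expectations.
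\end{proof}

Inequality~\eqref{eq:trim} bounds the interaction created by trimming in terms of the probability of trimming. We cannot see how large the unobserved potential outcomes are, but we do see when an outcome is trimmed. Both of our procedures use this fact.

\subsection{Reduction to the Global Null}

Fix $t>0$ and a reduced model $m$ with $m(x,\cdot)\in\cL_r$. They may come from a pilot sample and need not be accurate. Let $R_i=Y_i-m(X_i,Z_i)$.

\begin{procedure}[ML-assisted randomization test for interactions]\label{proc:reduce}\leavevmode
\begin{enumerate}
\item For each unit, make an independent move from $Z_i$, obtaining $(\tilde Z_i,\sigma_i)$.
\item If $|R_i|>t$, mark $\tilde Y_i$ as missing. Otherwise draw $\tilde Y_i\in\{-1,1\}$ with mean $\sigma_iR_i/\{(J-1)t\}$.
\item Apply any valid test of the global null to $(X_i,\tilde Z_i,\tilde Y_i)_{i\le n}$. Reject if it rejects for every way of filling in the missing signs, with its internal randomness held fixed.
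\end{enumerate}
\end{procedure}

Step 3 may use the cross-validated test of \citet{glt} with any learners. Declining to reject whenever a sign is missing is a cheaper and more conservative option.

\begin{theorem}\label{thm:reduce}
Procedure~\ref{proc:reduce} is valid for $H_0(\cL_r)$, for every $n$, every $K$ and every product design.
\end{theorem}

\begin{proof}
Fix unit $i$, and apply Lemma~\ref{lem:D} to $p=Y_i(\cdot)-m(X_i,\cdot)$. By part (b), $\tilde Z_i\sim\pi$, the sign is missing with conditional probability $\delta(\tilde Z_i)$, and
\[
\P(\tilde Y_i=\pm1\mid\tilde Z_i)=\frac12\Big\{1-\delta(\tilde Z_i)\pm\frac{\D g(\tilde Z_i)}{J(J-1)t}\Big\}.
\]
By \eqref{eq:trim}, both probabilities are at most $1/2$. A missing sign can thus be filled in at random so that both become $1/2$. Doing this independently across units yields signs that are independent of $(\tilde Z_1,\dots,\tilde Z_n)$. The completed data satisfy the global null, so the test in Step 3 rejects them with probability at most $\alpha$. The procedure rejects only if that happens.
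\end{proof}

\subsection{A Test without Rounding}

Rounding discards information. To avoid it, call a pair $(\psi,B)$ of functions on $\cZ\times\R$ a \emph{guarded score} if $|\psi|\le B$ and
\begin{equation}\label{eq:guard}
\E\big[\psi(Z,p(Z))\Ind\{B(Z,p(Z))\le t\}\big]\le t\,\P\big(B(Z,p(Z))>t\big)
\quad\text{for all } p\in\cL,\ t>0 .
\end{equation}
Positive multiples of a guarded score are guarded.

\begin{lemma}\label{lem:guard}
The following scores are guarded.
\begin{enumerate}[(a)]
\item On a finite design, any $\psi$ with $\E\psi(Z,p(Z))=0$ for all $p\in\cL$, together with $B=|\psi|/\pi_{\min}$.
\item On a product design with $\cL=\cL_r$, for any $m\in\cL_r$, any $|f|\le M$ and any integer $N\ge1$,
\begin{equation}\label{eq:score}
\psi=v(z)\{y-m(z)\},\qquad v=\{\Id-(\Id-\D)^N\}f,\qquad B=J^{N+1}M\,|y-m(z)| ,
\end{equation}
where $\Id$ is the identity operator.
\end{enumerate}
\end{lemma}

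\begin{proof}
(a) If $B(z,p(z))\le t$ for all $z$, the left side of \eqref{eq:guard} is zero. Otherwise the right side is at least $t\pi_{\min}$, and the left side is at most that.

(b) We have $v=\D\bar f$ with $\bar f=\sum_{j<N}(\Id-\D)^jf$. The term $A=\emptyset$ in $\D$ is the identity, so $\Id-\D$ enlarges the supremum norm by a factor of at most $J-1$. Hence $|\bar f|\le J^{N-1}M$ and $|\psi|\le B$. Apply Lemma~\ref{lem:D}(c) to $p-m$ with threshold $t'=t/(J^{N+1}M)$. The left side of \eqref{eq:guard} is
\[
\E[g\,\D\bar f]=\E[\bar f\,\D g]\le J^{N+1}Mt'\,\E\delta(Z)=t\,\P(|p(Z)-m(Z)|>t').\qedhere
\]
\end{proof}

In \eqref{eq:score}, $f$ is an unrestricted ML model of the outcome and $m$ is a model without interactions above order $r$. By Lemma~\ref{lem:D}(a), $v$ approximates the interaction part of $f$ with relative $L^2$ error at most $(1-\kappa)^N$.

\begin{procedure}[Guarded score test]\label{proc:bet}\leavevmode
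\begin{enumerate}
\item For $i=1,\dots,n$, choose a guarded score $(\psi_i,B_i)$ and a stake $\lambda_i\ge0$, using the covariates and the data of earlier units. Put $\xi_i=\psi_i(Z_i,Y_i)$ and $b_i=B_i(Z_i,Y_i)$.
\item Set $F_i=1+\lambda_i\xi_i$ if $\lambda_ib_i\le1/2$, and $F_i=1/2$ otherwise.
\item With $E_n=\prod_iF_i$ and an independent $U\sim\mathrm{Unif}[0,1]$, report $\pval=\min(1,U/E_n)$.
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:valid}
Under $H_0(\cL)$, Procedure~\ref{proc:bet} satisfies $\P(\pval\le\alpha)\le\alpha$ for every $n$.
\end{theorem}

\begin{proof}
Each $F_i$ is at least $1/2$. By \eqref{eq:guard} with $t=1/(2\lambda_i)$, its mean given the earlier units is at most one; this is trivial if $\lambda_i=0$. Hence $\P(U\le\alpha E_n)\le\alpha\,\E E_n\le\alpha$.
\end{proof}

\begin{remark}
For $N=1$, the value $\D f(Z_i)$ may be replaced by a Monte Carlo average over fresh moves. This average is unbiased and bounded by $JM$, the factor $F_i$ is affine in it, and $B_i$ does not involve it. Validity is therefore retained with finitely many evaluations of $f$, and no model is refitted.
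\end{remark}

Let $z_\alpha=\Phi^{-1}(1-\alpha)$, $T_i=\sum_{j\le i}\xi_j$ and $V_i=\sum_{j\le i}\xi_j^2$. For a small $\eta>0$, our default stakes are
\begin{equation}\label{eq:stakes}
\lambda_i=\partial_x\log H(T_{i-1},V_{i-1}),\qquad
H(x,y)=\Phi\Big(\frac{x-z_\alpha\sqrt{1+\eta}}{\sqrt{1+\eta-y}}\Big),
\end{equation}
with $\lambda_i=0$ once $V_{i-1}\ge1+\eta$.

\section{Power Analysis}

From now on the units are i.i.d.\ under the alternative. In this section the design is a product design and $\E Y^2<\infty$. Let $\mu(x,z)=\E[Y(z)\mid X=x]$, let $h$ be its interaction part, and let $\|\cdot\|$ denote the $L^2$ norm. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection{Comparison to the Global Null}

Fix $d>r$. Let $\cH$ be any set of pairs $(\nu,u)$, where $\nu$ is a covariate distribution, $|u|\le1$, and $u(x,\cdot)$ has ANOVA components only of orders $r+1,\dots,d$. The class may describe sparse interactions, interactions that vary smoothly with $x$, or anything else. For $\theta\in[0,1]$, we compare two minimax powers.
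\begin{itemize}
\item $\beta_n^{\rm glob}(\theta)$ is the supremum, over valid tests of the global null, of the worst-case power against the models with $X\sim\nu$, $Y\in\{-1,1\}$ and $\mu=\theta u$, for $(\nu,u)\in\cH$. Here there are no main effects under either hypothesis.
\item $\beta_n^{\rm int}(\theta)$ is the supremum, over valid tests of $H_0(\cL_r)$, of the worst-case power against all models with $X\sim\nu$, $|Y|\le1$ and $h=\theta u$, for $(\nu,u)\in\cH$. Here the lower-order effects are unknown, and under the null they are unrestricted.
\end{itemize}

\begin{theorem}\label{thm:equiv}
There is a constant $c\in(0,1]$, depending only on $r$ and $d$, such that
\[
\beta_n^{\rm glob}(c\theta)\le\beta_n^{\rm int}(\theta)\le\beta_n^{\rm glob}(\theta)
\]
for all $n$, $K$, $\pi$, $\cH$, $\alpha$ and $\theta$. For $r=1$ and $d=2$, one may take $c=1/24$.
\end{theorem}

The lower bound comes from Procedure~\ref{proc:reduce} with a bounded number of extra moves per unit. Thus a test that is rate optimal for the global null yields a rate-optimal test for interactions, at little extra computational cost. The constant is too small for routine use, and we now show that Procedure~\ref{proc:bet} avoids it.

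\subsection{Comparison to an Oracle}

\begin{assumption}\label{asmp:models}
The numbers $r$, $N$, $M$ and $\eta$ are fixed. The number $K$, the design, the law of the units and the models $f,m$ may change with $n$. The models are nonrandom, as they are after conditioning on a pilot sample, with $|f|\le M$ and $m(x,\cdot)\in\cL_r$. The squared residuals $R^2$ are uniformly integrable. With $v$ as in \eqref{eq:score}, $s_n^2=\E[v(X,Z)^2R^2]$ is bounded away from zero, and numbers $\hat s_n$ with $\hat s_n/s_n\to1$ are available.
\end{assumption}

\begin{theorem}\label{thm:efficient}
Under Assumption~\ref{asmp:models}, run Procedure~\ref{proc:bet} with the score \eqref{eq:score} divided by $\hat s_n\sqrt n$ and with the stakes \eqref{eq:stakes}.
\begin{enumerate}[(a)]
\item If $\sqrt n\,\E[vh]/s_n\to\vartheta\in\R$, the power tends to $\Phi(\vartheta/\sqrt{1+\eta}-z_\alpha)$.
\item Suppose $Y(z)=m_0(X,z)+n^{-1/2}u(X,z)+\eps$. Here $m_0(x,\cdot)\in\cL_r$, $u$ equals its interaction part, $|u|\le M$, $\|u\|\to\tau>0$, and $\eps\sim N(0,\sigma_\eps^2)$ is independent of $X$, with fixed variance. Then no valid test has limiting power above $\Phi(\tau/\sigma_\eps-z_\alpha)$, even if it is told $m_0$ and $u$. If $\|m-m_0\|\to0$ and the interaction part of $f$ is within $o(1)$ of $u$ in $L^2$, the limit inferior of the power of Procedure~\ref{proc:bet} is at least
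\[
\Phi\Big(\frac{2\sqrt a}{(1+a)\sqrt{1+\eta}}\cdot\frac{\tau}{\sigma_\eps}-z_\alpha\Big),\qquad a=1-(1-\kappa)^N .
\]
\end{enumerate}
\end{theorem}

The $z$-test with the same weights has limiting power $\Phi(\vartheta-z_\alpha)$. Part (a) thus says that finite-sample validity has an arbitrarily small asymptotic cost, whatever the quality of the models. In part (b), the oracle bound is approached as $N$ grows and $\eta$ shrinks. For $r=1$, the efficiency $4a/(1+a)^2$ is $8/9$ when $N=1$ and $48/49$ when $N=2$. As with any power envelope, part (b) takes the direction of the alternative as given.

\subsection{Sample Size Determination}

Let $\Delta=\|h\|^2$. This is the reduction in optimal prediction error from allowing interactions above order $r$. The next bound is the counterpart of Theorem~2 in \citet{glt}.

\begin{proposition}\label{prop:size}
Suppose $\Delta>0$, $\E R^2<\infty$, $|f|\le M$ and $\|f-\mu\|\le\kappa\sqrt\Delta/2$. Run Procedure~\ref{proc:bet} with the score \eqref{eq:score}, $N=1$ and $\lambda_i=\kappa\Delta/(24J^4M^2\E R^2)$. Then, for all $n$ and $K$,
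\[
\P(\pval>\alpha)\le\frac1\alpha\exp\Big(-\frac{n\kappa^2\Delta^2}{96J^4M^2\,\E R^2}\Big).
\]
\end{proposition}

The number of experiments affects the required sample size only through the difficulty of fitting $f$ and $m$.

\section{The Power Envelope}

With non-Gaussian noise, randomization tests of a sharp null can gain power from ranks or other transformations of the outcome. A transformed additive surface is usually not additive, so it is unclear how much of that gain survives. We now answer this question. The proofs are in Appendix~\ref{app:C}.

\begin{assumption}\label{asmp:noise}
The noise $\eps$ has a positive, locally absolutely continuous density $\omega$. With $\rho=-\omega'/\omega$, the Fisher information $I_\infty=\E\rho(\eps)^2$ is finite.
\end{assumption}

\subsection{Fixed Designs}

Let $\cZ$ be finite, and let $H_0(\cL)$ be any additive hypothesis. Consider
\begin{equation}\label{eq:local}
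Y_i(z)=P_i(z)+n^{-1/2}u(X_i,z)+\eps_i .
\end{equation}
Here $P_i$ is a random member of $\cL$, the pair $(X_i,P_i)$ has an arbitrary fixed law, $\eps_i$ is independent of it, and $\|u\|<\infty$. Let $\beta_n^*$ be the supremum of the power at \eqref{eq:local} over all valid tests.

Write $\E_0$ for expectation when $u=0$, and choose $k_0\ge1$ with $\cL^{k_0}=\cA$. Let $\cT$ consist of the functions
\begin{equation}\label{eq:T}
\psi(x,z,y)=w(x,z,y)+\sum_{k=0}^{k_0-1}v_k(x,z)\,y^k,\qquad w(x,\cdot,y)\perp\cA,\quad v_k(x,\cdot)\perp\cL^k,
\end{equation}
with $\E_0\psi^2<\infty$. Each of them has mean zero over $Z$ on every surface $p\in\cL$, because $p$ is constant on cells and $p^k\in\cL^k$. The theorem says that, locally, the null has no other testable content.

For the explicit form, let $\cW_k$ be the orthogonal complement of $\cL^k$ in $\cL^{k+1}$, and let $\cW_\infty=\cA^\perp$. Let $u_k(x,\cdot)$ be the projection of $u(x,\cdot)$ on $\cW_k$. The polynomial Fisher information of degree $k$ is
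\[
I_k=\sup\Big\{\frac{\{\E q'(\eps)\}^2}{\E q(\eps)^2}: q\ne0\text{ a polynomial of degree at most }k,\ \E q(\eps)^2<\infty\Big\}.
\]

\begin{theorem}\label{thm:envelope}
Under Assumption~\ref{asmp:noise},
\[
\lim_{n\to\infty}\beta_n^*=\Phi\big(\sqrt{\cI}-z_\alpha\big),\qquad
\cI=\sup_{\psi\in\cT,\ \E_0\psi^2\le1}\big\{\E_0[\psi(X,Z,Y)\,u(X,Z)\,\rho(\eps)]\big\}^2 .
\]
Procedure~\ref{proc:bet} comes arbitrarily close to this limit. If $P_i=m_0(X_i,\cdot)$ for some function $m_0$, then
\begin{equation}\label{eq:formula}
\cI=\sum_{1\le k<\infty}I_k\|u_k\|^2+I_\infty\|u_\infty\|^2 .
\end{equation}
\end{theorem}

The case \eqref{eq:formula} is the multi-armed version of the outcome model of \citet{glt} without spillovers. By Proposition~\ref{prop:exact}, and by the theorem applied to $\cA$, exact tests can use at most the last term. The remaining terms measure what is gained by asking only for validity.

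\begin{example}[Interactions of order $s$]
On a finite product design, $(\cL_r)^k=\cL_{rk}$ and $\cW_\infty=\{0\}$. Writing $u_S$ for the ANOVA components, \eqref{eq:formula} becomes
\[
\cI=\sum_{|S|>r}I_{\lceil|S|/r\rceil-1}\,\|u_S\|^2 .
\]
Take $r=1$. Two-way interactions receive $I_1=1/\mathrm{var}(\eps)$, so no valid test improves on regression. Three-way interactions receive $I_2=I_1(\gamma_4-1)/(\gamma_4-1-\gamma_3^2)$, where $\gamma_3$ and $\gamma_4$ are the standardized third and fourth moments of the noise. For Gumbel noise, $I_2/I_1\approx1.42$ and $I_\infty/I_1\approx1.64$.
\end{example}

\begin{example}[Heavy tails]
If $\eps$ has infinite variance, then $I_k=0$ for every finite $k$. On a fixed product design, no interaction of size $n^{-1/2}$ can then be detected, although main effects of that size can. For Cauchy noise in a $2\times2$ design, the couplings of \citet{puccetti} hide even some interactions of constant size.
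\end{example}

\subsection{A Transition in the Number of Experiments}

The restriction to polynomials arises because heterogeneous main effects can imitate every other feature of the data. When the interaction is spread over enough experiments, they no longer can.

\begin{theorem}\label{thm:transition}
Let $\pi$ be uniform on $\{-1,1\}^K$, with $K$ depending on $n$, and let $\cL=\cL_1$. Under Assumption~\ref{asmp:noise}, consider $Y_i(z)=n^{-1/2}u_n(z)+\eps_i$. Here $u_n(z)=z^\top\Theta_nz$, the matrix $\Theta_n$ is symmetric with zero diagonal, and $\|u_n\|=\tau>0$.
\begin{enumerate}[(a)]
\item If $\sum_{j,k}|(\Theta_n)_{jk}|=o(\sqrt n)$, then $\beta_n^*\to\Phi(\tau\sqrt{I_1}-z_\alpha)$.
\item If $\|\Theta_n\|_{\rm op}=o(1/\sqrt n)$, then $\beta_n^*\to\Phi(\tau\sqrt{I_\infty}-z_\alpha)$.
\end{enumerate}
\end{theorem}

Suppose that the experiments interact in disjoint pairs, so that $u_n=\tau\sqrt{2/K}\sum_{j\le K/2}z_{2j-1}z_{2j}$. Then (a) applies if $K/n\to0$ and (b) applies if $K/n\to\infty$. With Cauchy noise, the best test passes from having no power to matching the oracle as the number of nuisance parameters grows.

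\section{Conclusion}

Interactions among concurrent experiments can be tested in finite samples without any restriction on the main effects, and the number of experiments does not enter the cost of doing so. The best possible power is determined by the powers $\cL,\cL^2,\dots$ of the null space. Classical randomization tests correspond to the case in which these spaces coincide.

Some questions remain open. We assumed independent assignments and no interference between units. The test that attains Theorem~\ref{thm:envelope} uses the efficient score, and we treated estimated scores only in the linear case. We do not know the envelope between the two regimes of Theorem~\ref{thm:transition}. Finally, we have not studied the procedures numerically, and their power at moderate sample sizes remains to be assessed.

\appendix

\section{Proofs on Exactness and Reduction}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
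We use the differencing argument familiar from characterization theorems \citep{klr}. If there is only one cell, then $\cA=\cL$, so assume that there are $L_0+1\ge2$ cells. We show by induction on $i$ that the rejection probability is $\alpha$ whenever the first $i$ surfaces lie in $\cA$ and the others lie in $\cL$. The case $i=0$ is exactness.

Fix the covariates, the first $i-1$ surfaces in $\cA$, and the last $n-i$ surfaces in $\cL$. Let $\phi_z(y)$ be the rejection probability given $Z_i=z$ and $Y_i=y$. For a cell $C$, put $\phi_C=\sum_{z\in C}\pi(z)\phi_z$. By the induction hypothesis,
\[
\sum_C\phi_C(p(C))=\alpha\quad\text{for all }p\in\cL .
\]
Fix a cell $C_0$. Since $\cL$ contains the constants and separates cells, each other cell $C$ has some $p_C\in\cL$ with $p_C(C)=0$ and $p_C(C_0)=1$. Insert $p=y+t\sum_{C\in A}p_C$ and take the alternating sum over all sets $A$ of cells other than $C_0$. For $C\ne C_0$, the terms in $\phi_C$ cancel, because they do not depend on whether $C\in A$.

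What remains says that the $L_0$-th difference of $\phi_{C_0}$ with step $t$ vanishes everywhere. So $k\mapsto\phi_{C_0}(y+kt)$ is a bounded polynomial on the integers, and hence constant. As $y$, $t$ and $C_0$ are arbitrary, every $\phi_C$ is constant. The displayed identity therefore holds for all $p\in\cA$.

For $\cL_r$ the cells are single points, so $\cA$ contains every surface.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
A valid test of $H_0(\cL_r)$ is valid for the global null, and the alternatives defining $\beta_n^{\rm int}(\theta)$ include those defining $\beta_n^{\rm glob}(\theta)$. This gives the upper bound.

For the lower bound, choose by interpolation a polynomial $Q(x)=\sum_lq_lx^l$ with $Q(\kappa_s)=1/\kappa_s$ for $r<s\le d$. Put $\Lambda=\sum_l|q_l|J^l\ge1$. Carry out Steps 1 and 2 of Procedure~\ref{proc:reduce} with $m=0$ and $t=1$. Then, independently for each unit, draw $l$ with probability $|q_l|J^l/\Lambda$, multiply $\tilde Y_i$ by the sign of $q_l$, and make $l$ further moves. Each move replaces $\tilde Z_i$ and multiplies $\tilde Y_i$ by its sign. Missing signs stay missing. Finally, carry out Step 3.

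A fair sign that is independent of a $\pi$-distributed treatment keeps these properties under the extra operations. The proof of Theorem~\ref{thm:reduce} therefore still gives validity.

Under the alternative, no sign is missing. By Lemma~\ref{lem:D}(b), the regression function of $\tilde Y$ on $(X,\tilde Z)$ after Step 2 is $\D\mu/\{J(J-1)\}$, and each further move applies $\D/J$ to it. By Lemma~\ref{lem:D}(a), the final regression function is
\[
\frac{Q(\D)\D\mu}{\Lambda J(J-1)}=c\,\theta u,\qquad c=\frac1{\Lambda J(J-1)} .
\]
Also, $\tilde Z\sim\pi$ is independent of $X$. The law of a sign is determined by its mean, so the transformed data follow exactly one of the models defining $\beta_n^{\rm glob}(c\theta)$. Take the supremum over the test used in Step 3. For $r=1$ and $d=2$, we have $\kappa_2=1/2$, $Q=\Lambda=2$ and $J=4$.
\end{proof}

\section{Proofs on the Test Power}\label{app:B}

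\subsection{Preliminaries}

\begin{lemma}\label{lem:track}
Run Procedure~\ref{proc:bet} with the stakes \eqref{eq:stakes}, and suppose $\max_ib_i\to0$ in probability. Suppose also that
\begin{equation}\label{eq:conds}
V_n\to1\text{ in probability},\qquad \max_i|T_i|=O_P(1),\qquad T_n\Rightarrow N(\vartheta,1).
\end{equation}
Then the power tends to $\Phi(\vartheta/\sqrt{1+\eta}-z_\alpha)$. Conditions \eqref{eq:conds} hold if the $\xi_i$ are i.i.d.\ for each $n$, the variables $n\xi_1^2$ are uniformly integrable, $n\E\xi_1^2\to1$ and $n\E\xi_1\to\vartheta$.
\end{lemma}

\begin{proof}
We have $H(0,0)=\alpha$ and $H_y+H_{xx}/2=0$. Thus $G=\log H$ satisfies $G_y+G_{xx}/2=-G_x^2/2$. Work on the event that $V_n\le1+\eta/2$ and $\max_i|T_i|\le C$. The path $(T_i,V_i)$ then stays in a compact rectangle on which $G$ is smooth. In particular the stakes are bounded, so $F_i=1+\lambda_i\xi_i$ for all $i$ once $\max_ib_i$ is small. Taylor's theorem gives
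\[
G(T_i,V_i)-G(T_{i-1},V_{i-1})=\lambda_i\xi_i-\tfrac12\lambda_i^2\xi_i^2+O(|\xi_i|^3)=\log F_i+O(|\xi_i|^3).
\]
Sum over $i$ and use $\sum_i|\xi_i|^3\le V_n\max_ib_i$. Since $C$ is arbitrary, $\alpha E_n-H(T_n,1)\to0$ in probability. The power is $\E\min(1,\alpha E_n)$, which tends to $\E H(\vartheta+\zeta,1)$ with $\zeta\sim N(0,1)$. This is the stated limit.

The last claim follows from the weak law for uniformly integrable arrays, Kolmogorov's maximal inequality and Lindeberg's theorem.
\end{proof}

Say that laws $\mathsf P_n\ll\mathsf P_{0,n}$ have \emph{scores} $a_n$ if $a_n$ has mean zero under $\mathsf P_{0,n}$, the $a_n^2$ are uniformly integrable, and
\[
\big\|\sqrt n\,\big\{(d\mathsf P_n/d\mathsf P_{0,n})^{1/2}-1\big\}-a_n/2\big\|_{L^2(\mathsf P_{0,n})}\to0 .
\]
The next lemma is a standard consequence of Le Cam's theory \citep[Chapters 6, 7 and 15]{vdv}.

\begin{lemma}\label{lem:lecam}
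Let $\mathsf P_n$ and $\mathsf Q_n$ have scores $a_n$ and $a_n'$, with $\|a_n-a_n'\|\to\vartheta$. Then $\mathsf P_n^{\,n}$ is contiguous to $\mathsf P_{0,n}^{\,n}$. Tests of level $\alpha$ under $\mathsf Q_n^{\,n}$ have power at most $\Phi(\vartheta-z_\alpha)+o(1)$ under $\mathsf P_n^{\,n}$.
\end{lemma}

\begin{proof}
For observations $O_i\sim\mathsf P_{0,n}$, put $W_i=2\{(d\mathsf P_n/d\mathsf P_{0,n})^{1/2}(O_i)-1\}$. Then $\E W_i=-\E W_i^2/4$, so
\[
\sum_iW_i=n^{-1/2}\sum_ia_n(O_i)-\tfrac14\|a_n\|^2+o_P(1),\qquad \sum_iW_i^2=\|a_n\|^2+o_P(1),
\]
and $\max_i|W_i|=o_P(1)$. The log likelihood ratio $2\sum_i\log(1+W_i/2)$ is therefore $n^{-1/2}\sum_ia_n(O_i)-\|a_n\|^2/2+o_P(1)$. The same holds for $\mathsf Q_n$. Pass to a subsequence on which the covariance matrix of $(a_n,a_n')$ converges. Le Cam's first lemma gives contiguity. By his third lemma, $\log(d\mathsf P_n^{\,n}/d\mathsf Q_n^{\,n})$ tends to $N(-\vartheta^2/2,\vartheta^2)$ under $\mathsf Q_n^{\,n}$ and to $N(\vartheta^2/2,\vartheta^2)$ under $\mathsf P_n^{\,n}$. The Neyman--Pearson lemma gives the bound.
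\end{proof}

We use two further standard facts. First, under Assumption~\ref{asmp:noise}, $\sqrt\omega$ has a derivative in $L^2(\R)$. Hence
\[
\theta^{-2}\int\big\{\sqrt{\omega(y-\theta)}-\sqrt{\omega(y)}-\tfrac12\theta\rho(y)\sqrt{\omega(y)}\big\}^2dy
\]
is bounded and tends to zero with $\theta$. Shifting the noise by $n^{-1/2}u_n(X,Z)$ therefore has score $u_n\rho(\eps)$ whenever the $u_n^2$ are uniformly integrable. Second, if a path of laws is differentiable in quadratic mean with score $a$, then so is the path of laws of a statistic $O$, with score $\E[a\mid O]$ \citep[Lemma~25.34]{vdv}.

\subsection{Proofs of Theorem~\ref{thm:efficient} and Proposition~\ref{prop:size}}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
(a) The variables $n\xi_1^2\le nb_1^2$ are bounded by a fixed multiple of $R^2$. They are therefore uniformly integrable, which also gives $\max_ib_i\to0$ in probability. By Lemma~\ref{lem:D}, $v$ has no components of order at most $r$ and $m$ has no others, so $\E[vR]=\E[vh]$. Now apply Lemma~\ref{lem:track}.

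(b) The model with $u=0$ satisfies $H_0(\cL_r)$. Relative to it, the alternative has score $u\eps/\sigma_\eps^2$, and Lemma~\ref{lem:lecam} with $a_n'=0$ gives the upper bound.

For the lower bound, put $\bar v=\{\Id-(\Id-\D)^N\}u$, so that $\|v-\bar v\|\to0$. Since $v$ is uniformly bounded and $\|R-\eps\|\to0$, we have $s_n=\sigma_\eps\|\bar v\|+o(1)$. The operator multiplies each component of $u$ by a number $x\in[a,1]$, and such numbers satisfy $x^2+a\le(1+a)x$. Hence
\[
(1+a)\,\E[\bar vu]\ge\|\bar v\|^2+a\|u\|^2\ge2\sqrt a\,\|\bar v\|\,\|u\| .
\]
Apply part (a) along subsequences, with $h=n^{-1/2}u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Write $\lambda$ for the common stake. We claim that $1/F_i\le1-\lambda\xi_i+6\lambda^2b_i^2$. If $\lambda b_i\le1/2$, this follows from $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$. Otherwise $1/F_i=2$, and $1+\lambda\xi_i\le4\lambda^2b_i^2+2\lambda^2b_i^2$. By Lemma~\ref{lem:D}(a),
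\[
\E\xi_i=\E[h\,\D f]\ge\kappa\Delta-\|f-\mu\|\sqrt\Delta\ge\kappa\Delta/2 .
\]
Also, $\E b_i^2=J^4M^2\E R^2$. By Markov's inequality and independence,
\[
\P(\pval>\alpha)\le\P(1/E_n>\alpha)\le\alpha^{-1}\exp\big(-n\lambda\kappa\Delta/2+6n\lambda^2J^4M^2\E R^2\big).
\]
Substitute the value of $\lambda$.
\end{proof}

\section{Proofs on the Power Envelope}\label{app:C}

\subsection{Least Favorable Main Effects}

The following construction shows which changes in the outcome distributions can be produced without leaving the null. Let $\nabla_tG(y)=\{G(y-t)-G(y+t)\}/2$.

\begin{lemma}\label{lem:null}
For each $l$ in a finite set, let $q_l$ be a product of $j_l\ge1$ members of $\cL$ with values in $\{-1,1\}$. Let $G_l\in C_c^\infty(\R)$, $t_l>0$ and $c_l\in\R$. Put $\bar G_l(y)=\E|G_l(y-t_l\sum_{k\le j_l}\sigma_k)|$, where the $\sigma_k$ are independent fair signs. If $\sum_l|c_l|\bar G_l\le\omega$, there is a random surface in $\cL$ whose value at each $z$ has density
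\[
\omega+\sum_lc_l\,q_l(z)\,\nabla_{t_l}^{j_l}G_l .
\]
\end{lemma}

\begin{proof}
Consider one term, drop the index $l$, and write $q=p_1\cdots p_j$. Give $(y,\sigma_1,\dots,\sigma_j)$ the nonnegative density $|cG(y)|+cG(y)\sigma_1\cdots\sigma_j$ with respect to Lebesgue measure times the uniform law on signs. Attach to this point the surface
\[
z\mapsto y+t\sum_{k\le j}\sigma_kp_k(z),
\]
which lies in $\cL$. For fixed $z$, the signs $\sigma_k'=\sigma_kp_k(z)$ are again uniform under the reference measure, and $\prod_k\sigma_k=q(z)\prod_k\sigma_k'$. The value of the surface at $z$ therefore has density $|c|\bar G+c\,q(z)\nabla_t^jG$.

Add these finite measures over $l$. Then add constant surfaces whose level has density $\omega-\sum_l|c_l|\bar G_l$. The total mass is one, and the marginal densities are as stated.
\end{proof}

Each $\bar G_l$ is bounded with compact support, and $\omega$ is positive and continuous. The condition of the lemma thus holds for all small enough coefficients.

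\subsection{Proof of Theorem~\ref{thm:envelope}}

Let $O=(X,Z,Y)$. The complete data $(X,P,Z,Y-P(Z))$ have score $u\rho(\eps)$, so $O$ has score $\ell=\E_0[u\rho(\eps)\mid O]$. Thus $\sqrt\cI$ is the supremum of $\E_0[\psi\ell]$ over the unit ball of $\cT$.

\medskip\noindent\underline{Step 1. Attainability.}
If $\cI=0$, reject at random with probability $\alpha$. Otherwise take $\psi\in\cT$ with $\E_0\psi^2=1$. For each $x$, the function $\psi(x,\cdot,\cdot)$ is guarded by Lemma~\ref{lem:guard}(a), and $\E_0\psi=0$. Run Procedure~\ref{proc:bet} with $\psi/\sqrt n$ and the stakes \eqref{eq:stakes}. When $u=0$, square integrability gives $\max_ib_i\to0$ in probability, and \eqref{eq:conds} holds with $\vartheta=0$. By contiguity and Le Cam's third lemma, the same conditions hold under \eqref{eq:local} with $\vartheta=\E_0[\psi\ell]$. Apply Lemma~\ref{lem:track} and optimize over $\psi$ and $\eta$. This gives $\liminf\beta_n^*\ge\Phi(\sqrt\cI-z_\alpha)$.

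\medskip\noindent\underline{Step 2. Scores of null models.}
Consider any finite sum
\[
g=\sum_la_l(X,P)\,q_l(Z)\,\frac{\nabla_{t_l}^{j_l}G_l(\eps)}{\omega(\eps)},
\]
with bounded $a_l$ and the other ingredients as in Lemma~\ref{lem:null}. Then $g$ is bounded and has mean zero given $(X,P,Z)$. For small $\theta$, apply the lemma conditionally on $(X,P)$ with $c_l=\theta a_l(X,P)$, and add the resulting surface to $P$. This defines a model that satisfies $H_0(\cL)$ and whose complete data have density $1+\theta g$ relative to the model with $u=0$. At $\theta=n^{-1/2}$, its observed score is $\E_0[g\mid O]$.

These scores form a linear space; let $\cN$ be its closure. A valid test has level $\alpha$ in each such model, so Lemma~\ref{lem:lecam} gives
\begin{equation}\label{eq:upper}
\limsup_n\beta_n^*\le\Phi(\|\psi^*\|-z_\alpha),
\end{equation}
where $\psi^*$ is the projection of $\ell$ on $\cN^\perp$. Both $\ell$ and the members of $\cN$ have mean zero given $X$, and hence so does $\psi^*$.

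\medskip\noindent\underline{Step 3. The function $\psi^*$ belongs to $\cT$.}
The space $\cL$ is spanned by the constant $1$ and the functions $2\Ind\{e_l(z)=e\}-1$, all of which take values in $\{-1,1\}$. So $\cL^j$ is spanned by the products allowed in Lemma~\ref{lem:null}. Moreover, $(-t)^{-j}\nabla_t^jG\to G^{(j)}$ uniformly as $t\to0$, with supports in a common compact set. Since $\psi^*\perp\cN$,
\[
\E\Big[a(X,P)\int\big\langle q,\ \psi^*(X,\cdot,P(\cdot)+y)\big\rangle\,G^{(j)}(y)\,dy\Big]=0
\]
for all bounded $a$, all $j\ge1$, all $q\in\cL^j$ and all $G\in C_c^\infty(\R)$. The inner product is locally integrable in $y$ for almost every value of $(X,P)$, because $\omega$ is locally bounded below. Use a basis of $\cL^j$ and a countable dense family of test functions $G$. For almost every $(x,p)$, we obtain the following: for each $j\le k_0$ and $q\in\cL^j$, the function
\begin{equation}\label{eq:poly}
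y\mapsto\big\langle q,\ \psi^*(x,\cdot,p(\cdot)+y)\big\rangle
\end{equation}
has vanishing $j$-th distributional derivative. It is thus almost everywhere a polynomial of degree less than $j$.

Let $\bar\psi(x,\cdot,y)$ be the projection of $\psi^*(x,\cdot,y)$ on $\cA$, obtained by averaging within cells, and put $w=\psi^*-\bar\psi$. Since $p$ and $q$ are constant on cells, we may replace $\psi^*$ by $\bar\psi$ in \eqref{eq:poly}. Taking $j=k_0$ shows that, for almost every $y$,
\[
\bar\psi(x,\cdot,p(\cdot)+y)=\sum_{k<k_0}\gamma_k\,y^k\quad\text{with }\gamma_k\in\cA .
\]
Taking $j=k$ shows that $\gamma_k\perp\cL^k$ for $k\ge1$. It follows that $\bar\psi(x,z,y)=\sum_kv_k(x,z)y^k$ for almost every $y$, where
\begin{equation}\label{eq:binom}
v_k(x,\cdot)=\sum_{j\ge k}\binom jk\gamma_j\,(-p)^{j-k}.
\end{equation}
Since $p^{j-k}\cL^k\subseteq\cL^j$, we have $v_k(x,\cdot)\perp\cL^k$ for $k\ge1$. The coefficients $v_k$ are measurable in $x$, being integrals of $\bar\psi$ against fixed polynomials on $[0,1]$.

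Finally, given $(X,P,\eps)$, the mean of $\psi^*$ over $Z$ is $\langle v_0(X,\cdot),1\rangle$, because all other terms average to zero. This quantity thus equals $\E_0[\psi^*\mid X]=0$, so $v_0(x,\cdot)\perp\cL^0$. After a change on a null set, $\psi^*\in\cT$.

Consequently $\|\psi^*\|^2=\E_0[\psi^*\ell]\le\|\psi^*\|\sqrt\cI$. Together with \eqref{eq:upper} and Step 1, this proves the limit.

\medskip\noindent\underline{Step 4. The explicit formula.}
Let $P=m_0(X,\cdot)$. Then $\eps=Y-m_0(X,Z)$ is a function of $O$, and $\ell=u\rho(\eps)$. By the calculation in \eqref{eq:binom}, the class \eqref{eq:T} is unchanged if $y$ is replaced by $y-m_0(x,z)$. A square-integrable function of $(x,z,\eps)$ therefore lies in $\cT$ exactly when its component in $\cL^0$ vanishes and, for each finite $k$, its component in $\cW_k$ is a polynomial in $\eps$ of degree at most $k$.

Let $\rho_k$ be the projection of $\rho$ on the polynomials of degree at most $k$ in $L^2(\omega)$. Since $X$, $Z$ and $\eps$ are independent, the projection of $\ell$ on $\cT$ is $\sum_{k<\infty}u_k\rho_k+u_\infty\rho$. For a polynomial $q\in L^2(\omega)$, both $q\omega$ and its derivative are integrable, so $\E[q\rho]=\E q'$. Hence $\|\rho_k\|^2=I_k$ and $I_0=0$, which gives \eqref{eq:formula}. \qed

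\subsection{Proof of Theorem~\ref{thm:transition}}

Bonami's lemma states that $\E p^4\le9^k(\E p^2)^2$ for a polynomial $p$ of degree $k$ in independent fair signs \citep[Section~9.1]{odonnell}. Thus $\E u_n^4\le81\tau^4$. Relative to the model $Y=\eps$, the alternative therefore has scores $u_n\rho(\eps)$.

\medskip\noindent\underline{Part (a).}
Fix $G\in C_c^\infty(\R)$ and $t>0$. Apply Lemma~\ref{lem:null} with one term for each ordered pair $(j,k)$, taking $q=z_jz_k$ and $c=n^{-1/2}(\Theta_n)_{jk}$. The absolute coefficients sum to $o(1)$, so the lemma applies for large $n$. It gives a null model with conditional density $\omega+n^{-1/2}u_n(z)\nabla_t^2G$, whose scores are $u_n\nabla_t^2G/\omega$. By Lemma~\ref{lem:lecam},
\[
\limsup_n\beta_n^*\le\Phi\big(\tau\,\|\rho-\nabla_t^2G/\omega\|-z_\alpha\big).
\]
Replace $G$ by $t^{-2}G$ and let $t\to0$, which replaces $\nabla_t^2G$ by $G''$. The functions $G''/\omega$ form a linear space whose orthogonal complement in $L^2(\omega)$ consists of the square-integrable affine functions. The infimum of $\|\rho-G''/\omega\|$ is therefore $\sqrt{I_1}$, which proves the upper bound.

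If $\eps$ has infinite variance, then $I_1=0$ and there is nothing more to prove. Otherwise apply Theorem~\ref{thm:efficient}(a) along subsequences, with $N=1$, $m=\E\eps$, and $f$ equal to $2u_n$ clipped to $[-M,M]$. Since $\D(2u_n)=u_n$, we have $\|v-u_n\|\le\|f-2u_n\|\le36\tau^2/M$. Also, $s_n^2=\mathrm{var}(\eps)\|v\|^2+o(1)$. The resulting values of $\vartheta$ tend to $\tau\sqrt{I_1}$ as $M\to\infty$. Let $\eta\to0$.

\medskip\noindent\underline{Part (b).}
The upper bound is Lemma~\ref{lem:lecam} with $a_n'=0$. For the lower bound, we first show that
\begin{equation}\label{eq:op}
\big|\E[u_n(Z)e^{\mathrm ip(Z)}]\big|\le4\|\Theta_n\|_{\rm op}\quad\text{for every }p\in\cL_1 .
\end{equation}
For a uniformly random set $S$ of coordinates, $u_n(z)=4\,\E_S[z_S^\top(\Theta_n)_{S,S^c}\,z_{S^c}]$. Fix $S$ and write $p=p_1(z_S)+p_2(z_{S^c})$. By independence, the expectation of the bilinear term times $e^{\mathrm ip}$ is
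\[
\E[Z_Se^{\mathrm ip_1}]^\top(\Theta_n)_{S,S^c}\,\E[Z_{S^c}e^{\mathrm ip_2}].
\]
Both vectors have norm at most one by Bessel's inequality. This proves \eqref{eq:op}.

Trigonometric polynomials are dense in $L^2(\omega)$, and $\E\rho(\eps)=0$. We may therefore choose a real function $\tilde\rho(y)=\sum_lc_le^{\mathrm i\nu_ly}$ with $\E\tilde\rho(\eps)=0$, as close to $\rho$ as we wish. Define
\[
\psi_n(z,y)=u_n(z)\Ind\{|u_n(z)|\le n^{1/4}\}\,\tilde\rho(y)-\zeta_n,\qquad
\zeta_n=\sum_l|c_l|\,\big(4\|\Theta_n\|_{\rm op}+81\tau^4n^{-3/4}\big).
\]
By \eqref{eq:op} and the fourth-moment bound, $\E\psi_n(Z,p(Z))\le0$ for every $p\in\cL_1$. So $\psi_n$ is guarded by the constant $B=\sup|\psi_n|=O(n^{1/4})$.

Under the alternative, the $\psi_n^2$ are uniformly integrable and $\E\psi_n^2\to\tau^2\|\tilde\rho\|^2$. Since $\tilde\rho''$ is bounded and $\sqrt n\,\zeta_n\to0$, a Taylor expansion gives
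\[
\sqrt n\,\E\psi_n\to\tau^2\,\E\tilde\rho'(\eps)=\tau^2\,\E[\rho\tilde\rho].
\]
Lemma~\ref{lem:track} applies to $\psi_n/(\tau\|\tilde\rho\|\sqrt n)$ with $\vartheta=\tau\,\E[\rho\tilde\rho]/\|\tilde\rho\|$. Let $\tilde\rho\to\rho$ and $\eta\to0$. \qed

\end{document}
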